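\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Reentrant Synchronization in Noisy Networks with Time Delays:\\ An Odd-Multiple Law and Networks with Prescribed Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which patterns of reentrant synchronization can occur in noisy linear networks with nonnegative couplings, a uniform local delay $\tau_{\rm o}>0$, and a uniform transmission delay $T$. For every connected undirected network, we prove that a failure to synchronize at $T$ forces another failure in $(mT,\,mT+2(m-1)\tau_{\rm o}]$ for each odd $m\ge3$. In particular, a reentrant window that opens at $\alpha$ must close by $3\alpha+4\tau_{\rm o}$, and both constants are optimal. Conversely, any finite union of bounded, separated windows that contains $[0,0.37\tau_{\rm o}]$ and avoids all of these intervals is exactly the set of synchronizable delays of some weighted undirected network. Together, the two results characterize the patterns that are possible for all sufficiently short local delays. Weighted directed networks realize every finite union of bounded, separated windows, for every $\tau_{\rm o}$. In both constructions the width can be kept below $3.38D\tau_{\rm o}$ on any given compact subset of the windows, where $D$ is the noise intensity. Unweighted graphs reproduce the windows to any accuracy.
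\end{abstract}

\maketitle

\section{Introduction}

The work of Cooke and Grossman \cite{CG} and of Cooke and van den Driessche \cite{CD} made it a familiar fact that a steady state can lose, regain, and again lose its stability as a time delay grows. Such switches are absent from the simplest network coordination problem, where symmetric couplings and a single uniform delay give a single threshold \cite{Saber,HuntPRL}. Two coupled nodes still have a monotonic phase boundary when the delay is split into a local part and a transmission part \cite{HuntPLA}. For larger complete graphs and for locally weighted random graphs, however, Hunt, Szymanski, and Korniss \cite{HSK} found numerically that synchronizable and unsynchronizable regions alternate as the transmission delay increases. Those networks decouple into scalar modes. For arbitrary couplings, Ref.~\cite{HSK} offers a numerical test that treats one network at a time. In this paper, we ask how far the reentrant behavior can be pushed, that is, which sequences of windows any network can produce.

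Much of the related literature gives conditions for stability, either independent of the transmission delays \cite{Tian} or robust to delays and topology \cite{Munz}. Other work describes the long-delay limit \cite{Lichtner,Maia} or the stability regions of scalar equations with two delays \cite{Mahaffy}. Synchronization regions with many components in the coupling parameter have been constructed using higher-dimensional node dynamics \cite{Duan}. Here the nodes remain scalar, and only the network is designed.

The ideas closest to our first result are the recurrence of an imaginary root $i\omega$ when the delay is increased by $2\pi/\omega$ \cite{CD,YP}, and the odd harmonics of delayed feedback loops \cite{Ikeda}. We also borrow the use of quadratic forms to locate network eigenvalues (see, e.g., Ref.~\cite{Munz}). The recurrence concerns points on the phase boundary. The law proved in Sec.~\ref{sec:law} applies at every unsynchronizable delay and requires no mode decomposition. Section~\ref{sec:design} shows by construction that it is the only restriction on window patterns for short local delays, and that it disappears in directed networks.

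\subsection{The Model}

Following Ref.~\cite{HSK}, the states of $N\ge2$ nodes evolve from a flat initial profile according to
\begin{equation}
\partial_t h_i(t)=-\sum_j C_{ij}\,[h_i(t-\tau_{\rm o})-h_j(t-\tau_{\rm o}-T)]+\eta_i(t),
\end{equation}
where $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$, $\tau_{\rm o}>0$, and $T\ge0$. We always assume that $C_{ij}\ge0$, that $C_{ii}=0$, and that the network is strongly connected. It is \emph{undirected} if $C_{ij}=C_{ji}$, and \emph{reversible} if $\mu_iC_{ij}=\mu_jC_{ji}$ for some positive numbers $\mu_i$. Undirected networks are reversible, as are the locally weighted couplings $C_{ij}=\sigma A_{ij}/k_i$ of Ref.~\cite{HSK} on a graph with adjacency matrix $A$ and degrees $k_i$.

The width is $\langle w^2\rangle=\langle N^{-1}\sum_i(h_i-\bar h)^2\rangle$, where $\bar h$ is the mean state. For fixed $C$ and $\tau_{\rm o}$, we define the \emph{synchronization set} and its complement,
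\begin{equation}
S=\{T\ge0:\langle w^2(\infty)\rangle<\infty\},\qquad U=[0,\infty)\setminus S .
\end{equation}
A \emph{window pattern} is a nonempty set of the form
\begin{equation}
S=(\alpha_1,\beta_1)\cup\dots\cup(\alpha_r,\beta_r),\qquad 0\le\alpha_1<\beta_1<\alpha_2<\dots<\beta_r<\infty,
\end{equation}
to which the point $0$ may be added if $\alpha_1=0$. We write $\bar S$ for its closure and call the points of $\bar S\setminus S$ its \emph{edges}.

\subsection{Synchronizability and Characteristic Roots}
\label{sec:roots}

In all proofs we rescale time so that $\tau_{\rm o}=1$, and $\tau=1+T$ denotes the total delay. Let $K$ be the diagonal matrix of the strengths $a_i=\sum_jC_{ij}$, and put
\begin{equation}
q_a(s)=s+ae^{-s},\qquad \Delta(s,z)=\det(s+Ke^{-s}-zC).
\label{Delta}
\end{equation}
The \emph{roots} of the network are the zeros of $\Delta(s,e^{-s\tau})$. All zeros of $q_a$ have negative real part if $0<a<\pi/2$, and at least one has positive real part if $a>\pi/2$ \cite{Hayes}. By Gershgorin's theorem,
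\begin{equation}
\Delta(s,z)=0,\quad \re s\ge0,\quad |z|\le1\quad\Longrightarrow\quad |s|\le2\max_i a_i .
\label{bounded}
\end{equation}
Thus no zero escapes to infinity in the right half-plane when parameters are varied.

Let $M(s)=s+Ke^{-s}-Ce^{-s\tau}$, and let $\Pi$ be the projection that subtracts the mean. The steady-state width is $2D/N$ times the squared $L^2$ norm of the inverse Laplace transform of $\Pi M^{-1}$. By the Paley--Wiener theorem, it is finite exactly when $\Pi M^{-1}$ has no pole with $\re s\ge0$.

The root $s=0$ is simple, because $M'(0){\bf 1}={\bf 1}+TK{\bf 1}$ and the left null vector of $K-C$ are both positive. Its pole is removed by $\Pi$. A root with a nonconstant null vector $v$ does give a pole, since otherwise $\Pi v=(\Pi M^{-1})Mv$ would vanish. If the strengths are not all equal, a constant null vector forces $e^{-s}=e^{-s\tau}$ and then $s=0$. If they are all equal, the uniform mode decouples and does not affect the width. In that case we take the determinant in Eq.~(\ref{Delta}) on the quotient by the constant vectors. With this convention, \emph{$T\in U$ if and only if there is a root $s\ne0$ with $\re s\ge0$.}

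\section{Restrictions on Reentrance in Undirected Networks}
\label{sec:law}

\subsection{Location of the Zeros}

For a reversible network, $K$ and $C$ are self-adjoint in the inner product with weights $\mu_i$, and
\[
\langle v,(K\pm C)v\rangle=\tfrac12\sum_{i,j}\mu_iC_{ij}|v_i\pm v_j|^2\ge0 .
\]
(For equal strengths, we identify the quotient with the orthogonal complement of the constants.) If $\Delta(s,z)=0$, a unit null vector therefore gives
\begin{equation}
s+ae^{-s}=bz\qquad\text{for some real $a>0$ and $b\in[-a,a]$.}
\label{rayleigh}
\end{equation}
The numbers $a$ and $b$ vary from one zero to another, but two consequences hold for all zeros.

({\it i}) There is no zero with $\re z=0$, $\re s\ge0$, $|\im s|\le\pi/2$, and $s\ne\pm i\pi/2$. Indeed, the left side of Eq.~(\ref{rayleigh}) then has positive real part.

({\it ii}) If $\Delta(i\omega,\pm e^{-iy})=0$ with $0<\omega<\pi/2$ and $|y|\le\pi/2$, then $-\omega\le y<\omega$. To see this, divide Eq.~(\ref{rayleigh}) by $a$. The number $\cos\omega+i(\omega/a-\sin\omega)$ has argument $-y$ and modulus at most $1$, so its imaginary part lies in $(-\sin\omega,\sin\omega]$.

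\subsection{The Odd-Multiple Law}

For odd $m\ge3$, define the \emph{echo intervals} of $T$ by
\begin{equation}
J_m(T)=\bigl(\,mT,\ mT+2(m-1)\tau_{\rm o}\,\bigr].
\end{equation}

\begin{theorem}
\label{thm:law}
If a reversible network is unsynchronizable at $T\ge0$, then for every odd $m\ge3$ it is unsynchronizable at some point of $J_m(T)$.
\end{theorem}

\begin{proof}
We need an unsynchronizable total delay $\tau'$ in $J=(m\tau-(m-1),\,m\tau+(m-1)]$. This interval has length at least $4$.

\emph{Case 1: $\Delta(i\omega,z)=0$ for some $\omega\ge\pi/2$ and $|z|\le1$.} Take the largest such $\omega$, which exists by Eq.~(\ref{bounded}). The polynomial $\Delta(i\omega,\cdot)$ has a zero on the unit circle, since otherwise its zero inside the disk would persist for larger $\omega$. Hence $i\omega$ is a root along an arithmetic progression of delays with step $2\pi/\omega\le4$, and this progression meets $J$.

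In the remaining cases we may assume, using complex conjugation, that
\begin{equation}
\Delta(i\omega,z)\ne0\qquad\text{for }|\omega|\ge\pi/2,\ |z|\le1 .
\label{nohigh}
\end{equation}
Taking $z=0$ shows that no $a_i$ equals $\pi/2$.

\emph{Case 2: some $a_i>\pi/2$.} Then $\Delta(s,0)$ has a zero with $\re s>0$. By ({\it i}) and conjugation, it has one in the quadrant $\re s>0$, $\im s>\pi/2$. Choose an odd integer $\tau'\in J$ and consider $\Delta(s,ge^{-s\tau'})$ for $0\le g\le1$. It has no zero on the vertical side of the quadrant, by Eq.~(\ref{nohigh}). On the horizontal side $e^{-s\tau'}$ is purely imaginary, so ({\it i}) excludes zeros there too. By the argument principle, the quadrant still contains a zero at $g=1$.

\emph{Case 3: all $a_i<\pi/2$.} Now $\Delta(s,0)$ has no zero with $\re s\ge0$. As $z$ moves along the segment $[-i,i]$, no zero reaches the imaginary $s$ axis, by ({\it i}) and Eq.~(\ref{nohigh}). Together with Eq.~(\ref{bounded}) and compactness, this gives
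\begin{equation}
\Delta(s,z)\ne0\quad\text{for }\re s\ge0,\quad\text{if $z\in[-i,i]$ or $|z|$ is sufficiently small.}
\label{barrier}
\end{equation}

Let $s_0\ne0$ be a root at delay $\tau$ with $\re s_0\ge0$ and $\im s_0\ge0$. Equation~(\ref{rayleigh}) becomes
\[
s_0e^{s_0\tau}+ae^{s_0(\tau-1)}=b .
\]
The root is not real, since the left side would exceed $a$. If $0<\tau\im s_0\le\pi/2$, both terms on the left have nonnegative imaginary part. These parts both vanish only when $\tau=1$ and $s_0=i\pi/2$, which Eq.~(\ref{nohigh}) excludes. Consequently $s_0\tau=in\pi+\zeta_0$, with an integer $n\ge1$ and with $\zeta_0$ in the half-strip
\[
H=\{\zeta:\re\zeta\ge0,\ |\im\zeta|\le\pi/2\}.
\]
We now vary the dependence on $\zeta$ in the first argument of $\Delta$ only:
\begin{equation}
F_\theta(\zeta)=\Delta\Bigl(\frac{in\pi+\theta\zeta}{\tau},\ (-1)^ne^{-\zeta}\Bigr),\qquad \frac1m\le\theta\le1 .
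\end{equation}
We have $F_1(\zeta_0)=0$. By Eq.~(\ref{barrier}), no $F_\theta$ vanishes on the horizontal sides of $H$ or for large $\re\zeta$.

Suppose first that no $F_\theta$ vanishes on the vertical side either. Then $F_{1/m}$ has a zero $\zeta\in H$ by the argument principle. Because $m$ is odd, the nonzero number $s=(in\pi+\zeta/m)/\tau$ satisfies $e^{-sm\tau}=(-1)^ne^{-\zeta}$. It is therefore a root with $\re s\ge0$ at the delay $\tau'=m\tau\in J$.

Otherwise $F_\theta(iy)=0$ for some $\theta$ and some $|y|\le\pi/2$. The frequency $\omega=(n\pi+\theta y)/\tau$ is positive, and it is below $\pi/2$ by Eq.~(\ref{nohigh}). Again because $m$ is odd, $i\omega$ is a root at the delay
\[
\tau'=\frac{mn\pi+y}{\omega}=m\tau-(m\theta-1)\frac{y}{\omega}.
\]
Here $0\le m\theta-1\le m-1$, and $-1\le y/\omega<1$ by ({\it ii}). Hence $\tau'\in J$.
\end{proof}

Taking $m=3$ limits what can be gained by lengthening the transmission delay. Any interval $(\alpha,\beta)\subset S$ with $\alpha\in U$ satisfies
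\begin{equation}
\beta\le3\alpha+4\tau_{\rm o},
\label{three}
\end{equation}
whatever the size, degrees, and weights of the reversible network.

\section{Networks with Prescribed Windows}
\label{sec:design}

\subsection{Resonant Blocks}

We build networks from small pieces, each of which destroys synchronization in a narrow range of delays. A \emph{block} is a pair $(K,C)$ in which the diagonal entries of $K$ are free parameters subject to $\sum_jC_{ij}<a_i<\pi/2$. The excess strength ties node $i$ to a fixed reference, which will later be replaced by ordinary nodes. The roots of a block are defined by Eq.~(\ref{Delta}), with no quotient. We call the block \emph{stable} if all its roots have negative real part, and \emph{strictly unstable} if one has positive real part.

The frequency selection comes from a single node, for which
\begin{equation}
|q_a(i\omega)|^2=\omega^2-2a\omega\sin\omega+a^2 .
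\label{modulus}
\end{equation}
If $a\le1/2$, then $|q_a(i\omega)|\ge a$, with equality only at $\omega=0$. Now let $1/2<a<\pi/2$. The derivative of Eq.~(\ref{modulus}) is $2\omega[1-a\chi(\omega)]$, where $\chi(\omega)=\cos\omega+\omega^{-1}\sin\omega$. We have $\chi'<0$ on $(0,\pi]$, $\chi(0)=2$, and $\chi(\pi/2)=2/\pi$. For $\omega\ge\pi$ we have $|q_a(i\omega)|\ge\omega-a>a$. Thus $|q_a(i\omega)|$ has a unique global minimum $\rho_a\in(0,a)$ on $[0,\infty)$. This minimum is nondegenerate, and its location $\omega_a$ increases continuously from $0$ to $\pi/2$ with $a$.

At the minimum, $e^{i\omega}q_a(i\omega)=a+i\omega e^{i\omega}$ is perpendicular to its derivative $i(1+i\omega)e^{i\omega}$. Since $\re q_a(i\omega_a)>0$, it follows that
\begin{equation}
q_a(i\omega_a)=\rho_ae^{i\arctan\omega_a},\qquad
1+\frac{d}{d\omega}\arg q_a(i\omega)\Big|_{\omega_a}=\frac{\sqrt{1+\omega_a^2}}{\rho_a}>0 .
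\label{resonance}
\end{equation}
Two such nodes joined by a link of weight $\rho_a$ have the root $i\omega_a$ at the total delays $\Theta_m(\omega_a)$, where
\begin{equation}
\Theta_m(\omega)=\frac{m\pi-\arctan\omega}{\omega},\qquad m=1,2,\dots
\end{equation}
Odd $m$ belong to the antisymmetric mode and even $m$ to the symmetric mode.

To match Theorem~\ref{thm:law}, we must excite the odd series alone. In a block with equal $a_i$, the Perron--Frobenius theorem prevents this, because the positive mode reaches its threshold no later than any other. We overcome the obstacle by closing the pair into a pentagon with three weakly coupled nodes, whose phase lags reverse the order of the two thresholds.

The function $\Theta_1$ decreases from $\infty$ to $1.3609\ldots$ on $(0,\pi/2)$. For $T\ge0.37$, let $\omega$ solve $\Theta_1(\omega)=1+T$, and put
\begin{equation}
E_m(T)=\Theta_m(\omega)-1=mT+(m-1)\Bigl(1+\frac{\arctan\omega}{\omega}\Bigr).
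\label{echo}
\end{equation}
For odd $m\ge3$ this is an interior point of $J_m(T)$, and it increases with both $m$ and $T$. The undirected construction works for every window pattern such that
\begin{equation}
[0,0.37]\subset S,\qquad E_m(T)\notin\bar S\quad\text{for all $T\in U$ and all odd $m\ge3$.}
\label{hyp}
\end{equation}

\begin{lemma}
\label{lem:block}
Let $S$ be a window pattern and $T_0\in U$. There is a block with the following properties.
\begin{itemize}
\item[(a)] It is stable on $\bar S\setminus\{T_0\}$, and strictly unstable at all $T\ge0$ outside $\bar S$ that are sufficiently close to $T_0$.
\item[(b)] If $T_0$ is an edge, its only roots with $\re s\ge0$ at $T_0$ are a simple pair $\pm i\omega\ne0$. Their real part has nonzero derivatives with respect to $T$ and to a factor $g$ multiplying $C$.
\item[(c)] $\Delta(i\omega_*,z_*)=0$ for some $\omega_*>0$ and $0<|z_*|<1$.
\end{itemize}
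If Eq.~(\ref{hyp}) holds, the block can be chosen with symmetric $C$.
\end{lemma}

The lemma is proved in Appendices~\ref{app:roots} and \ref{app:blocks}. In Appendix~\ref{app:assembly} we join finitely many blocks into one network whose synchronization set is exactly $S$. This network is undirected whenever the blocks are.

\subsection{Undirected Networks}

Theorem~\ref{thm:law} requires each echo interval to meet $U$. If each is contained in $U$, the second condition in Eq.~(\ref{hyp}) holds, and the construction gives the following converse.

\begin{theorem}
\label{thm:undirected}
Let $\tau_{\rm o}>0$, and let $S$ be a window pattern containing $[0,0.37\tau_{\rm o}]$. Suppose that $J_m(T)\subset U$ for every $T\in U$ and every odd $m\ge3$. Then $S$ is the synchronization set of a weighted undirected network.
\end{theorem}

The construction also shows that Eq.~(\ref{three}) is optimal. For large $T$ and small $\epsilon>0$, the pattern $[0,T)\cup(T+\epsilon,E_3(T)-\epsilon)$ satisfies Eq.~(\ref{hyp}). Since $\omega\to0$ as $T\to\infty$, Eq.~(\ref{echo}) gives $E_3(T)-3T\to4$. Hence $\beta-3\alpha$ can be arbitrarily close to $4\tau_{\rm o}$, with $\alpha/\tau_{\rm o}$ arbitrarily large.

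For short local delays, the necessary and the sufficient conditions coincide.

\begin{theorem}
\label{thm:classification}
For a window pattern $S$, the following are equivalent.
\begin{itemize}
\item[(a)] There are arbitrarily small $\tau_{\rm o}>0$ for which some reversible network has synchronization set $S$.
\item[(b)] For every sufficiently small $\tau_{\rm o}>0$, some undirected network has synchronization set $S$.
\item[(c)] $mT\notin[\alpha_j,\beta_j)$ for every $T\in U$, every odd $m\ge3$, and every $j$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). If $mT\in[\alpha_j,\beta_j)$ with $T\in U$, then $J_m(T)\subset S$ for small $\tau_{\rm o}$. Thus (a) implies (c) by Theorem~\ref{thm:law}.

Assume (c). Then $S$ is closed under division by odd integers, so $\alpha_1=0$. Moreover $0\in S$, since otherwise $T=0$ would violate (c). Hence $\min U=\beta_1>0$, and $J_m(T)\subset U$ holds automatically when $m\beta_1\ge\beta_r$. For each of the finitely many remaining $m$, the closed set $mU$ lies in $U$ and has positive distance from every $\alpha_j$. Theorem~\ref{thm:undirected} therefore applies for all small $\tau_{\rm o}$.
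\end{proof}

For example, $[0,1)\cup(1.1,3)\cup(3.4,5)$ satisfies (c), so a failure at $T=1$ forces none at $T=2$ or $T=4$. The pattern $[0,1)\cup(2,3)\cup(4,5)$ violates (c), because it contains $4.5$ but not $1.5$. Any finite collection of separated windows inside $(1,3)$ can be added to $[0,1)$.

\subsection{Directed Networks}

A directed ring has a mode whose phase advances only slightly from node to node. Its second resonance can then be placed arbitrarily far beyond its first. This is why Lemma~\ref{lem:block} needs no arithmetic hypothesis when asymmetric couplings are allowed, and Appendix~\ref{app:assembly} gives the following result.

\begin{theorem}
\label{thm:directed}
For every $\tau_{\rm o}>0$, every window pattern is the synchronization set of a strongly connected network with nonnegative directed couplings.
\end{theorem}

In particular, a directed network can synchronize on a single prescribed interval $(\alpha,\beta)$ with $0<\alpha<\beta<\infty$ and at no other delay, however large $\alpha/\tau_{\rm o}$ and $\beta/\alpha$ may be.

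\subsection{The Width and Unweighted Graphs}

For a single uniform delay and symmetric couplings, the smallest width of a large network is about $3.06D\tau_{\rm o}$ \cite{HuntPRL,HSK}. Our examples can come within $11\%$ of this value, because most of their nodes can be placed in one well-synchronized cluster. The weights can also be removed, at the price of an arbitrarily small shift of the edges. Both statements are proved in Appendix~\ref{app:width}.

\begin{theorem}
\label{thm:extra}
Let $S$ and $\tau_{\rm o}$ be as in Theorem~\ref{thm:undirected} or Theorem~\ref{thm:directed}.
\begin{itemize}
\item[(a)] Given a compact set $S_0\subset S$, the network realizing $S$ can be chosen with $\langle w^2(\infty)\rangle<3.38D\tau_{\rm o}$ on $S_0$.
\item[(b)] Given $\epsilon>0$, there is a network with couplings $\sigma A_{ij}$, $A_{ij}\in\{0,1\}$, whose synchronization set has the same number of windows as $S$, with all endpoints within $\epsilon$ of those of $S$. In the case of Theorem~\ref{thm:undirected}, it is undirected.
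\end{itemize}
\end{theorem}

\section{Summary}

We have examined how far the reentrant behavior reported in Ref.~\cite{HSK} can be taken by changing the network. In undirected and locally weighted networks, every breakdown of synchronization is repeated near all odd multiples of the transmission delay. For short local delays, this rule determines exactly which window patterns undirected networks can produce. Directed links remove the restriction entirely.

For undirected networks at a fixed local delay, our results leave open the patterns whose echo intervals meet $U$ without lying in it, apart from those covered by Eq.~(\ref{hyp}). The undirected construction also excludes patterns with a breakdown at $T\le0.37\tau_{\rm o}$. We have not estimated the number of nodes needed for a given pattern.

\appendix

\section{Roots of a Block}
\label{app:roots}

For a given block and $\tau\ge1$, call $(\omega,z)$ a \emph{crossing} if $\omega>0$, $\Delta(i\omega,z)=0$, and $ze^{i\omega\tau}\in(0,1]$. The next lemma is a form of the Nyquist criterion.

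\begin{lemma}
\label{lem:crossing}
Suppose that every zero of $\Delta(i\omega,z)$ with $\omega>0$ and $|z|\le1$ is simple in $z$, and that the branch $z(\omega)$ through it satisfies $1+d\arg z/d\omega>0$. Then the block is stable if there is no crossing, and strictly unstable if some crossing has $|z|<1$. If there is exactly one crossing, and it has $|z|=1$ and $d|z|/d\omega\ne0$, the conclusion of Lemma~\ref{lem:block}(b) holds.
\end{lemma}

\begin{proof}
Follow the zeros of $\Delta(s,ge^{-s\tau})$ as $g$ increases from $0$ to $1$. At $g=0$ they all have negative real part. The point $s=0$ is never a zero, because $K-gC$ is strictly diagonally dominant. Zeros therefore lie on the imaginary axis only at crossings and their conjugates, when $g=|z|$. Near such a point the equation reads $\ln g=s\tau+\ln z$, with the branch $z$ continued analytically in $s=i\omega$. The derivative of the right side with respect to $s$ is
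\[
\xi=\tau+\frac{d\arg z}{d\omega}-i\,\frac{d\ln|z|}{d\omega},\qquad\re\xi>0 .
\]
Thus the zero is simple, and $\partial s/\partial\ln g=1/\xi$ has positive real part. Zeros can enter the right half-plane but cannot leave it. Finally, $\partial s/\partial\tau=-i\omega/\xi$ has real part $\omega|\xi|^{-2}\,d\ln|z|/d\omega$.
\end{proof}

We also need a uniform version of the known instability at long delays \cite{CD,Lichtner}.

\begin{lemma}
\label{lem:tail}
Let $Q(s,z)$ be entire, with $Q(i\omega_*,\cdot)\not\equiv0$ and $Q(i\omega_*,z_*)=0$, where $\omega_*>0$ and $0<|z_*|<1$. There is an $R$ such that $\tilde Q(s,e^{-s\tau})$ has a zero with $\re s>0$ for all $\tau\ge R$ and all entire $\tilde Q$ sufficiently close to $Q$ on a fixed neighborhood of $(i\omega_*,z_*)$.
\end{lemma}

\begin{proof}
Write $z_*=e^{-\zeta_*}$, so that $\re\zeta_*>0$. Choose an integer $k$ with $|2\pi k-\omega_*\tau|\le\pi$. As $\tau\to\infty$ and $\tilde Q\to Q$, the function $\tilde Q((2\pi ik+\zeta)/\tau,e^{-\zeta})$ tends to $Q(i\omega_*,e^{-\zeta})$ uniformly near $\zeta_*$. By Hurwitz's theorem, it has a zero with $\re\zeta>0$. Take $s=(2\pi ik+\zeta)/\tau$.
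\end{proof}

\section{Construction of the Blocks}
\label{app:blocks}

Here we prove Lemma~\ref{lem:block}. In each construction we first specify a frequency $\omega_0=\omega_{a_0}\in(0,\pi/2)$. We then choose, in this order, a short closed interval $I$ centered at $\omega_0$, a short closed interval $\mathcal A$ centered at $a_0$, and a small $\epsilon>0$. The parameter $a$ ranges over $\mathcal A$, and $b$ stays close to $\rho_{a_0}$.

\subsection{The Undirected Pentagon}

Assume Eq.~(\ref{hyp}), and let $\Theta_1(\omega_0)=1+T_0$. Take a cycle of five nodes. Two adjacent nodes have diagonal entry $a$ and are joined with weight $b$. The other three have diagonal entry $3\epsilon$, and the other four links have weight $\epsilon$. This is a block, since $\rho_{a_0}<a_0$. Splitting vectors into odd and even parts under the reflection of the pentagon gives, with $v=q_{3\epsilon}(s)$,
\begin{equation}
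\Delta=\bigl[v(q_a+bz)-\epsilon^2z^2\bigr]\,\bigl[(v^2-2\epsilon^2z^2)(q_a-bz)-\epsilon^2z^2v\bigr].
\end{equation}
On the imaginary axis, $|v|\ge3\epsilon$ by Eq.~(\ref{modulus}). For $|z|\le1$, the zeros are therefore the solutions of either of
\begin{equation}
q_a+bz=\frac{\epsilon^2z^2}{v},\qquad\qquad q_a-bz=\frac{\epsilon^2z^2v}{v^2-2\epsilon^2z^2}.
\label{sectors}
\end{equation}
Both right sides have modulus less than $\epsilon$. Every such zero with $\omega\ge0$ thus has $|q_a(i\omega)|<b+\epsilon$, which places $\omega$ in the interior of $I$.

On $I$ we have $v=i\omega+O(\epsilon)$. By Rouch\'e's theorem, the two equations have unique simple solutions $z_-$ and $z_+$, respectively, in $|z|<2$. These are analytic in $(\omega,a,b,\epsilon)$, and $z_\pm=\pm q_a/b$ at $\epsilon=0$. With $y_\pm=\pm z_\pm$, Eq.~(\ref{sectors}) becomes
\[
by_-=q_a-\frac{\epsilon^2y_-^2}{v},\qquad
by_+=q_a-\frac{\epsilon^2y_+^2}{v}-\frac{2\epsilon^4y_+^4}{v^3}+O(\epsilon^6).
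\]
Subtracting, we find
\begin{equation}
\ln\Bigl|\frac{z_+}{z_-}\Bigr|=-\frac{2\epsilon^4}{b^4}\,\re\Bigl[\Bigl(\frac{q_a(i\omega)}{i\omega}\Bigr)^{3}\Bigr]+O(\epsilon^5).
\label{split}
\end{equation}
At $(\omega_0,a_0)$, Eq.~(\ref{resonance}) shows that the real part here equals $-(\rho_{a_0}/\omega_0)^3\sin(3\arctan\omega_0)$. It is negative because $\omega_0<\pi/2<\sqrt3$. Hence Eq.~(\ref{split}) is at least $c\epsilon^4$ on $I\times\mathcal A$, for some $c>0$.

By the nondegeneracy of the resonance, $|z_-|$ is strictly convex on $I$ and has an interior minimum, equal to $\rho_a/b$ when $\epsilon=0$. The implicit function theorem gives $b$, continuous in $(a,\epsilon)$, for which this minimum is $1-\epsilon^5$. Then $|z_+|>1$ throughout $I$, while $|z_-|\le1$ exactly on an interval $[\omega_1,\omega_2]$. Its endpoints depend continuously on $a$, satisfy $d|z_-|/d\omega\ne0$, and tend to $\omega_a$ uniformly on $\mathcal A$ as $\epsilon\to0$. This proves (c). By Eq.~(\ref{resonance}), Lemma~\ref{lem:crossing} applies.

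Crossings occur precisely at the total delays
\begin{equation}
\tau=\frac{m\pi-\arg y_-(\omega)}{\omega},\qquad\omega\in[\omega_1,\omega_2],\quad m=1,3,5,\dots
\label{windows}
\end{equation}
These exceed $2(m-1)$, so for only finitely many $m$ can $\tau-1$ lie in $\bar S$. For each such $m\ge3$, the transmission delays $\tau-1$ are close to $E_m(T_0)$, and they miss $\bar S$ by Eq.~(\ref{hyp}).

For $m=1$, the right side of Eq.~(\ref{windows}) has derivative $-(\tau+d\arg y_-/d\omega)/\omega<0$. The corresponding transmission delays thus fill a short interval $W(a)$, with one crossing at each delay. This crossing has $|z|<1$ in the interior of $W(a)$ and $|z|=1$ at its ends.

As $\epsilon\to0$, $W(a)$ shrinks uniformly to the point $\Theta_1(\omega_a)-1$, which is strictly decreasing in $a$ and equals $T_0$ at $a_0$. For small $\epsilon$, therefore, $W(a)$ lies above $T_0$ at one end of $\mathcal A$ and below it at the other. By the intermediate value theorem, we can choose $a$ so that $T_0$ is the left end of $W(a)$ if $T_0=\beta_j$, the right end if $T_0=\alpha_j$, and the midpoint if $T_0\notin\bar S$. Since $W(a)$ is short, it meets $\bar S$ at most in $T_0$. Lemma~\ref{lem:crossing} now gives (a) and (b).

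\subsection{The Directed Ring}

For an arbitrary pattern and $T_0\in U$, take an integer $\nu>\beta_r+4$ and put $\vartheta=2\pi/\nu<\pi/2$. Let $\omega_0\in(0,\vartheta)$ solve
\[
(1+T_0)\,\omega_0+\arctan\omega_0=\vartheta .
\]
On $\mathbb Z_\nu$, give every node diagonal entry $a$, and set $C_{j,j+1}=b$ and $C_{j,j+2}=\epsilon b$. The eigenvalues of $C$ are $\lambda_l=b(e^{il\vartheta}+\epsilon e^{2il\vartheta})$, and the zeros of $\Delta$ are $z_l=q_a/\lambda_l$. They are distinct for small $\epsilon$.

Choose $b$ so that $\rho_a/|\lambda_1|=1-\epsilon^2$. Then $b(1+\epsilon)<a$, so we have a block, and (c) holds. Since
\[
|\lambda_l|^2=b^2(1+\epsilon^2+2\epsilon\cos l\vartheta),
\]
only the branches $l=0,\pm1$ enter the closed unit disk. For $\omega\ge0$ they do so only in the interior of $I$, where Eq.~(\ref{resonance}) allows us to apply Lemma~\ref{lem:crossing}. Crossings occur at
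\[
\tau=\frac{\arg\lambda_l+2\pi k-\arg q_a(i\omega)}{\omega},\qquad |z_l(\omega)|\le1,\quad k\in\mathbb Z,
\]
with $\arg\lambda_l$ close to $l\vartheta$ and $\arg q_a$ close to $\arctan\omega_0$.

For $k\ge1$, these total delays exceed $(2\pi-2\vartheta)/\vartheta=\nu-2>\beta_r+1$. For $k\le0$ they are negative, except when $(l,k)=(1,0)$. That remaining pair gives a short interval $W(a)$ of transmission delays, which shrinks to $(\vartheta-\arctan\omega_a)/\omega_a-1$ as $\epsilon\to0$. This point is strictly decreasing in $a$ on $\mathcal A$ and equals $T_0$ at $a_0$. We choose $a$ exactly as for the pentagon, ignoring any part of $W(a)$ below zero. This completes the proof of Lemma~\ref{lem:block}.

\section{Assembly of the Network}
\label{app:assembly}

\subsection{Covering the Unsynchronizable Delays}

Take one block from Lemma~\ref{lem:block} for each edge $T_j$ of $S$. By property (c) and Lemma~\ref{lem:tail}, these blocks are strictly unstable beyond some delay $R$. Remove from $U\cap[0,R]$ the open neighborhoods of the edges given by property (a). What remains is compact and disjoint from $\bar S$, so finitely many further blocks cover it with strict instability.

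Let $(K,C)$ be the disjoint union of all these blocks, and let $\Delta$ be its determinant. The union is stable on $S$ and strictly unstable outside $\bar S$. At each edge $T_j$, exactly one block has a pair of imaginary roots and all other blocks are stable. We multiply the couplings of that block by an adjustable factor $g_j$ near $1$, keeping $K$ fixed.

\subsection{Connecting the Blocks}

Put $p=(K-C){\bf 1}$, a positive vector, and $P=\sum_ip_i$. Add a cluster of $n$ nodes, joined to each other with weight $1/(2n-2)$. Join every cluster node to every block node $i$ with weight $p_i/n$ in both directions. The resulting network is strongly connected, and it is undirected if the blocks are. Block nodes have strength $a_i$, and cluster nodes have strength $1/2+\delta P$, where $\delta=1/n$. For large $n$ these strengths are not all equal.

The $n-1$ modes that describe deviations within the cluster have characteristic function
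\begin{equation}
q_{1/2+\delta P}(s)+\frac{e^{-s\tau}}{2n-2}.
\label{cluster}
\end{equation}
By Eq.~(\ref{modulus}) and the maximum principle applied to $1/q_{1/2}$, we have $|q_{1/2}(s)|\ge1/2$ for $\re s\ge0$, with equality only at $s=0$. For large $n$, these modes are therefore stable at every $T\ge0$.

The block nodes and the mean of the cluster form a closed system, with characteristic matrix
\begin{equation}
\mathcal M(s,z)=\begin{pmatrix}s+Ke^{-s}-zC&-zp\\ -\delta z\,p^{\top}&q_{1/2+\delta P}(s)-z/2\end{pmatrix}.
\end{equation}
We treat $\delta$ as a continuous parameter. Since $\mathcal M(0,1){\bf 1}=0$, the function
\[
\Phi(s;T,g,\delta)=s^{-1}\det\mathcal M(s,e^{-s\tau})
\]
is analytic in all its arguments. At $\delta=0$ it factors as
\begin{equation}
\Phi=\Delta(s,e^{-s\tau})\;\frac{q_{1/2}(s)-e^{-s\tau}/2}{s}.
\end{equation}
The last factor equals $(1+\tau)/2$ at $s=0$, and it has no zeros elsewhere in $\re s\ge0$ by the bound on $q_{1/2}$. In the closed right half-plane, the zeros of $\Phi$ at $\delta=0$ are thus exactly the roots of the blocks.

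\subsection{Fixing the Edges}

Let $s_j(T,g,\delta)$ be the continuation of the simple imaginary zero belonging to $T_j$. At $\delta=0$ and $g={\bf 1}$, the matrix $\partial\re s_j(T_j,g,0)/\partial g_k$ is diagonal and nonsingular by Lemma~\ref{lem:block}(b). The implicit function theorem gives $g(\delta)\to{\bf 1}$ such that
\[
\re s_j(T_j,g(\delta),\delta)=0\qquad\text{for every edge }T_j .
\]
With this choice of $g$ and with $\delta$ small, we check three ranges of delays.

First, on a fixed small neighborhood of $T_j$, the derivative $\partial_T\re s_j$ keeps its sign, and all zeros other than $s_j$ and its conjugate keep negative real part. Stability changes exactly at $T_j$, in the required direction.

Second, apply Lemma~\ref{lem:tail} to $\det\mathcal M$ at $\delta=0$, $g={\bf 1}$. It gives strict instability for all $T\ge R'$, with $R'$ independent of the small parameter $\delta$.

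Third, the remaining delays in $[0,R']$ form a compact set on which the unperturbed system is either stable or strictly unstable. Both properties persist, by Eq.~(\ref{bounded}) and Hurwitz's theorem.

By Sec.~\ref{sec:roots}, the synchronization set is exactly $S$ for all large $n$. This proves Theorem~\ref{thm:directed}. It also realizes every pattern satisfying Eq.~(\ref{hyp}) by an undirected network, which proves Theorem~\ref{thm:undirected}.

\section{The Width Bound and Removal of the Weights}
\label{app:width}

\subsection{The Width}

Let $h_{\rm c}$ be the mean over the cluster. Since $\bar h$ minimizes the sum of squared deviations,
\begin{equation}
Nw^2\le\sum_{i\in\text{cluster}}(h_i-h_{\rm c})^2+\sum_{i\in\text{blocks}}(h_i-h_{\rm c})^2 .
\end{equation}
The first sum consists of the $n-1$ modes of Eq.~(\ref{cluster}). As $n\to\infty$, the variance of each tends, uniformly in $T$, to
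\[
\frac D\pi\int_{-\infty}^{\infty}\frac{d\omega}{|q_{1/2}(i\omega)|^2}=Df(1/2)=(3.3715\ldots)\,D .
\]
Here $Df(x)$, with $f(x)=(1+\sin x)/(x\cos x)$, is the stationary variance of $\partial_th=-xh(t-1)+\eta$ for $0<x<\pi/2$ \cite{KM}.

The second sum has a fixed number of terms. Their transfer functions are differences of rows of $\mathcal M^{-1}=\operatorname{adj}\mathcal M/\det\mathcal M$, and the noises driving them have intensity at most $D$. At $s=0$ every column of $\operatorname{adj}\mathcal M$ is a constant vector, so a factor $s$ cancels and leaves the denominator $\Phi$. For $T\in S_0$ and small $\delta\ge0$, these transfer functions are jointly continuous on the imaginary axis and uniformly $O(1/|\omega|)$. The expectation of the second sum therefore stays bounded as $n\to\infty$. Dividing by $N$ proves Theorem~\ref{thm:extra}(a).

\subsection{Unweighted Graphs}

Fix the network constructed in Appendix~\ref{app:assembly}, and now write $K$ and $C$ for its strengths and couplings. The same three-range argument shows that a small change of its nonzero weights moves each edge slightly and creates no new edges. We may thus assume that the weights are rational, preserving symmetry if present. All strengths lie in $(0,\pi/2)$.

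Choose a large $L$ such that every $LC_{ij}/2$ is an integer, and let $B_{ij}$ be a uniformly random subset of $\mathbb Z_L$ of that size. In the undirected case, impose $B_{ji}=-B_{ij}$. Replace node $i$ by the nodes $(i,x)$, $x\in\mathbb Z_L$. Couple $(i,x)$ to $(j,y)$ with weight $\sigma=2/L$ if $y-x\in B_{ij}$. The strengths are unchanged.

A Fourier transform in $x$ splits the system into $L$ sectors, each with diagonal matrix $K$ and with couplings
\[
C^{(l)}_{ij}=\frac2L\sum_{x\in B_{ij}}e^{2\pi\mathrm i\,lx/L},\qquad l=0,\dots,L-1 .
\]
The sector $l=0$ is the weighted network itself. For the others we use Hoeffding's inequality \cite{Hoeffding}: a sum of at most $L$ values, drawn without replacement from a population in $[-1,1]$ with mean zero, exceeds $t$ in modulus with probability at most $2e^{-t^2/2L}$. Apply it to the real and imaginary parts with $t=L^{2/3}$. For large $L$, a union bound gives a choice of the sets with $|C^{(l)}_{ij}|\le4L^{-1/3}$ for all $i,j$ and all $l\ne0$.

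Each $|q_{a_i}(s)|$ is bounded away from zero on $\re s\ge0$. For large $L$, all sectors with $l\ne0$ are therefore stable at every $T\ge0$, by diagonal dominance. In particular, the Laplacian has a simple zero eigenvalue, so the graph has a unique closed strongly connected component. This component is invariant under translations of $x$ and contains a node $(i,x)$ for every $i$, so it is the whole graph. The unweighted network is thus strongly connected and has the same synchronization set as the weighted one. This proves Theorem~\ref{thm:extra}(b).

\end{document}
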